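# Sharing at opportunity cost: Efficient reversible pooling among many loss systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Providers that pool servers without payments must settle their differences through the admission rule. For two Erlang-B providers, efficient product form sharing only requires a cap on one provider's calls. We study what replaces this cap for any number of providers, with Poisson arrivals and arbitrary holding time distributions, over the class of all reversible admission rules.

The extreme points of the Pareto frontier maximize a weighted carried load. We prove that under every optimal rule, each group of calls in progress earns at least the opportunity cost of the servers it holds, and that the permitted states are monotone in a Lorenz order. Under a condition of diminishing returns to capacity, the converse holds: permitting all states that pass the opportunity cost test is optimal. An example shows that the condition cannot be dropped.

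For every instance, we give a recursion that checks this condition and returns an explicit rule, together with a bound on its optimality gap. The bound is zero under the condition, and is always zero for three providers. For integer weights, the number of arithmetic operations is polynomial in the number of providers, the number of servers and the largest weight.

## 1 Introduction

Wireless carriers, hospitals and cloud operators hold spare capacity against random demand, and a common pool uses that capacity better. However, complete pooling gives all participants the same blocking probability, which a lightly loaded provider may refuse. Much of the literature resolves this through payments [3, 4].

Nandigam, Jog, Manjunath, Nair and Prabhu [1] instead limit access to the pool. For two providers, they show that a cap on overflow calls can always be set to benefit both, and they characterize the efficient caps. Their rules are reversible, so performance depends on the traffic only through the offered loads. The extension of partial pooling to more than two providers is raised as future work in [2].

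With more providers, it is not clear what form the agreement should take. Consider three providers, each with one server, one Erlang of load, and hence blocking probability 0.5. Let $n_i$ be the number of active calls of provider $i$. Pooling the servers subject to
$$n_2+2n_3\le 4$$
gives blocking probabilities 0.311, 0.351 and 0.432. This vector is efficient among reversible rules. No system of caps on providers or on groups of providers attains it, even with randomization (Section 5.2).

This paper explains where such constraints come from. Give each provider a weight, regarded as the revenue rate of one of its calls. Let $g(c)$ be the best revenue of a reversible rule with $c$ servers. In a pool of $N$ servers, the test is

> *any $k$ calls in progress must together earn at least $g(N)-g(N-k)$.*

Every optimal rule enforces this test (Theorem 1). Under a single-peakedness condition on the value of capacity, the test is itself an optimal rule (Theorem 2). Without that condition, a closely related rule is optimal up to an error that is computed along with the rule (Theorem 3). For two providers, we also deduce that the Nash bargaining solution of the bounded overflow model is unique, which was left unresolved in [1].

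The underlying optimization is the classical search for an optimal *coordinate convex* admission policy, here for calls that need one server each. For two call types, threshold results are due to Foschini, Gopinath and Hayes [5] and to Ross and Tsang [6], who also allow unequal call sizes. Foschini and Gopinath [7] treat a shared buffer with up to three types.

For more types, Jordan and Varaiya [8] and Cello et al. [9] obtain necessary conditions by adding or removing sets of states. The reduction of randomized reversible rules to deterministic ones appears in [10, 11], and Comte and Moyal [11] formulate the problem as a linear program over the state space. In our model that space has $\binom{N+M}{M}$ elements for $M$ providers. We are not aware of an earlier explicit optimal rule for this model with three or more types. Opportunity cost thresholds are familiar from Miller's work [12] on trunk reservation, which assumes a common exponential holding time.

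Section 2 describes the model. Section 3 gives the structure of optimal rules, and Section 4 shows how to compute them. Section 5 treats bargaining and two examples, and Section 6 discusses what remains open.

## 2 Model and Preliminaries

There are $M\ge2$ providers. Provider $P_i$ owns $N_i\ge1$ servers, and $N=\sum_iN_i$. Its calls arrive as a Poisson process and have i.i.d. holding times with finite mean, giving an offered load $a_i>0$. All these inputs are independent. As in [1], calls may be repacked among servers, so the state is the vector $n$ of numbers of active calls. Write $e_i$ for the unit vectors, $E(c,a)$ for the Erlang-B formula, and
$$|n|=\sum_i n_i,\qquad w(n)=\prod_i\frac{a_i^{n_i}}{n_i!},\qquad X(c)=\{n\in\mathbb Z_+^M:|n|\le c\}.$$

### 2.1 Reversible sharing rules

**Definition 1.** A *reversible rule* is a coordinatewise nonincreasing function $\Phi:\mathbb Z_+^M\to[0,1]$ that vanishes outside $X(N)$ and has $\Phi(0)=1$. In state $n$, it admits a call of $P_i$ with probability $\Phi(n+e_i)/\Phi(n)$.

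Both sharing models of [1] have this form. Under such a rule, the stationary distribution is proportional to $\Phi(n)w(n)$, whatever the holding time distributions [13]. The blocking probability $B_i$ is determined by the carried load
$$y_i:=\mathbb E[n_i]=a_i(1-B_i).$$

A *down-set* is a set of states that contains every $m\le n$ whenever it contains $n$. We identify a nonempty down-set $\Omega\subseteq X(N)$ with the rule $\mathbf 1_\Omega$. These are the coordinate convex policies.

Let $\mathcal Y$ be the set of carried load vectors of reversible rules. Call $y\in\mathcal Y$ *efficient* if no other vector in $\mathcal Y$ is at least as large in every coordinate. The next lemma is standard; compare [10, 11].

**Lemma 1.** *The set $\mathcal Y$ is the convex hull of the carried load vectors of the nonempty down-sets. A vector is efficient if and only if it maximizes $r\cdot y$ over $\mathcal Y$ for some strictly positive $r$. Every efficient vector is a convex combination of vectors that are unique maximizers for distinct positive integer weights.*

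*Proof.* The identity $\Phi=\int_0^1\mathbf 1_{\{\Phi>s\}}\,ds$ expresses the stationary law of $\Phi$ as a mixture of the stationary laws of down-sets. Conversely, the rule proportional to $\sum_k\beta_k\mathbf 1_{\Omega_k}/w(\Omega_k)$ realizes the mixture with coefficients $\beta_k$.

Thus $\mathcal Y$ is a polytope, and the second assertion is the usual description of its efficient points. Each vertex of the face maximizing $r\cdot y$ is the unique maximizer for an open set of weights whose closure contains $r$. That set contains a vector with distinct positive rational coordinates, which can be rescaled to integers. ∎

### 2.2 Weights and the value of capacity

In view of Lemma 1, we fix distinct weights and label the providers so that
$$r_1>r_2>\dots>r_M>0.$$
We call $r\cdot n$ the revenue of state $n$, although no money changes hands. For a nonempty set $A$ of states, let
$$R(A)=\frac{\sum_{n\in A}w(n)\,r\cdot n}{\sum_{n\in A}w(n)}.$$

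Let $X_j(c)$ consist of the states in $X(c)$ that contain calls of $P_1,\dots,P_j$ only. Define
$$g_j(c)=\max\{R(\Omega):\Omega\subseteq X_j(c)\text{ a nonempty down-set}\},\qquad g=g_M.$$
A maximizer is an *optimal set* for $(j,c)$. If the pair is not specified, it is $(M,N)$. The optimal reversible rules are exactly the mixtures of optimal sets. Moreover, every reversible rule satisfies
$$\sum_n\Phi(n)w(n)\bigl(r\cdot n-g(N)\bigr)\le0,\tag{1}$$
with equality exactly when it is optimal.

Note that $g_0=0$ and $g_1(c)=r_1a_1(1-E(c,a_1))$. Since $E(c,a)$ is convex in the integer $c$ [14], the sequence $g_1$ is concave.

## 3 Structure of Efficient Sharing Rules

For $0\le k\le|n|$, let $n_{(k)}$ be the state formed by the $k$ calls of lowest weight in $n$. Define the opportunity cost of $k$ servers by
$$\theta_k=g(N)-g(N-k).$$

**Definition 2.** The *opportunity cost rule* is the down-set
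$$L=\{n\in X(N):\ r\cdot m\ge\theta_{|m|}\ \text{ for all states }m\le n\}.$$
Equivalently, $r\cdot n_{(k)}\ge\theta_k$ for every $k\le|n|$.

We also need a Lorenz order. For states with $|n|=|n'|$, write $n\preceq n'$ if, for every $k$, either $n_{(k)}=n'_{(k)}$ or $r\cdot n_{(k)}<r\cdot n'_{(k)}$. This relation is transitive. Replacing a call by one of higher weight moves a state upward in it.

**Theorem 1.** *For any number of providers and any loads, every optimal set $\Omega$ has the following properties.*

1. *$\Omega\subseteq L$.*
2. *If $n\in\Omega$ and $n\preceq n'$, then $n'\in\Omega$. In particular,*
$$n+e_l\in\Omega\ \text{ and }\ i<l\quad\Longrightarrow\quad n+e_i\in\Omega.\tag{2}$$

The proof rests on a principle of optimality. Freeze a group $m$ of calls, and consider the room that $\Omega$ leaves for the others:
$$\Omega/m=\{z\in\mathbb Z_+^M:m+z\in\Omega\}.$$
Because $\Omega$ is a down-set, $\Omega/m$ is a down-set contained in
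$$C(m)=X(N-|m|)\ \cap\bigcap_{i:\,m_i>0}\Omega/(m-e_i).$$
The next lemma says that it is a best such down-set.

**Lemma 2.** *Let $\Omega$ be optimal and $0\ne m\in X(N)$. Then $\Omega/m$ maximizes*
$$\sum_{z\in F}w(z)\bigl(r\cdot m+r\cdot z-g(N)\bigr)$$
*over all down-sets $F\subseteq C(m)$, including the empty set.*

We first deduce the theorem. The second part uses the union and intersection argument of monotone comparative statics [15]. Its conclusion is akin to the shifting properties of extremal set theory [16].

*Proof of Theorem 1.* Let $0\ne m\le n\in\Omega$. Then $\Omega/m$ is a nonempty down-set in $X(N-|m|)$. Comparison with $F=\emptyset$ in Lemma 2 gives
$$g(N)\le r\cdot m+R(\Omega/m)\le r\cdot m+g(N-|m|).$$
This proves Statement 1.

For Statement 2, we show by induction on $k=|m|=|m'|\le N$ that $m\preceq m'$ implies $\Omega/m\subseteq\Omega/m'$. This suffices, since $m\in\Omega$ exactly when $0\in\Omega/m$. The claim is trivial if $m=m'$, so suppose $m\ne m'$. Then $r\cdot m<r\cdot m'$.

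Whenever $m_i'>0$, we have
$$m_{(k-1)}\preceq m'_{(k-1)}\preceq m'-e_i.$$
By induction, $\Omega/m_{(k-1)}\subseteq\Omega/(m'-e_i)$. Hence $C(m)\subseteq C(m')$.

Put $F=\Omega/m$ and $F'=\Omega/m'$. Apply Lemma 2 to $m$ with competitor $F\cap F'$, and to $m'$ with competitor $F\cup F'$. This yields
$$\sum_{z\in F\setminus F'}w(z)\bigl(r\cdot m+r\cdot z-g(N)\bigr)\ \ge\ 0\ \ge\sum_{z\in F\setminus F'}w(z)\bigl(r\cdot m'+r\cdot z-g(N)\bigr).$$
Since $r\cdot m<r\cdot m'$, the set $F\setminus F'$ is empty. ∎

To prove Lemma 2, we change the rule only when a rarely occurring marked copy of $m$ is present. Averaging over the marks produces another reversible rule.

*Proof of Lemma 2.* Fix a down-set $F\subseteq C(m)$, and write $m=e_{i_1}+\dots+e_{i_k}$. Given a state $n$ and a small $\delta>0$, mark its calls independently as follows. A call of $P_i$ receives mark $s$ with probability $\delta$ for each $s$ with $i_s=i$. With the remaining probability $1-m_i\delta$, it is unmarked.

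Call the marked state *acceptable* in either of two cases:

- (a) one of the marks $1,\dots,k$ is absent, and $n\in\Omega$;
- (b) every mark occurs exactly once, and the unmarked calls form a state in $F$.

Deleting a call preserves acceptability. This is clear in case (a), and for an unmarked call in case (b). Deleting the call with mark $s$ in case (b) leaves a state $m-e_{i_s}+z$ with $z\in F$. This state lies in $\Omega$ because $F\subseteq C(m)$, so case (a) applies.

Consequently, the probability $\Phi_\delta(n)$ that the marked state is acceptable is nonincreasing in $n$. It equals 1 at $n=0$ and vanishes outside $X(N)$, so $\Phi_\delta$ is a reversible rule.

If $n\not\ge m$, then $\Phi_\delta(n)=\mathbf 1_\Omega(n)$. If $n\ge m$, put $(n)_m=\prod_in_i!/(n_i-m_i)!$. The probability that all marks occur, and the probability that each occurs exactly once, are both $\delta^k(n)_m+O(\delta^{k+1})$. Therefore
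$$\Phi_\delta(n)=\mathbf 1_\Omega(n)+\delta^k(n)_m\bigl[\mathbf 1_F(n-m)-\mathbf 1_{\Omega/m}(n-m)\bigr]+O(\delta^{k+1}).$$

Substitute this into (1). The term of order zero vanishes because $\Omega$ is optimal. Also,
$$w(m+z)\,(m+z)_m=w(z)\prod_ia_i^{m_i}.$$
Dividing by $\delta^k\prod_ia_i^{m_i}$ and letting $\delta\downarrow0$, we obtain
$$\sum_zw(z)\bigl[\mathbf 1_F(z)-\mathbf 1_{\Omega/m}(z)\bigr]\bigl(r\cdot m+r\cdot z-g(N)\bigr)\le0.\qquad∎$$

We now turn to the converse of Statement 1. A finite sequence is *single-peaked* if it is first nondecreasing and then nonincreasing, where either part may be empty.

**Condition (U).** For $j=1,\dots,M-1$, the sequence $g_j(c)-r_{j+1}c$, $0\le c\le N$, is single-peaked.

This is a weak form of diminishing returns to capacity. It holds whenever $g_1,\dots,g_{M-1}$ are concave.

**Theorem 2.** *Under Condition (U), the opportunity cost rule $L$ is optimal. It is then the largest optimal set.*

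Under (U), the loads therefore enter the optimal rule only through the $N$ numbers $\theta_k$, however many providers there are. We prove Theorem 2 in Section 4. If $g$ is also concave, the rule can be written with linear constraints.

**Corollary 1.** *Suppose that (U) holds and that $g$ is concave on $\{0,\dots,N\}$. Put $p_k=\theta_k-\theta_{k-1}$. Then the largest optimal set is given by*
$$|n|\le N,\qquad\sum_i(p_k-r_i)^+\,n_i\le kp_k-\theta_k\quad(k=1,\dots,N).$$

*Proof.* For every $p$,
$$\sum_i(p-r_i)^+n_i=\max_{0\le l\le|n|}\bigl(lp-r\cdot n_{(l)}\bigr).$$
Since $\theta$ is convex, $lp_k-\theta_l\le kp_k-\theta_k$ for all $l$. Hence every $n\in L$ satisfies the constraints. Conversely, for $k\le|n|$, the term $l=k$ in the $k$th constraint gives $r\cdot n_{(k)}\ge\theta_k$. ∎

## 4 Computing Efficient Sharing Rules

Both $L$ and Condition (U) involve optimal values over exponentially large state spaces. This section gives a recursion that avoids enumerating those spaces. It does not assume (U).

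### 4.1 The recursion

We add the providers in decreasing order of weight, constructing sequences $h_j$ and $G_j$ on $\{0,\dots,N\}$. Start with $h_0=G_0=0$, and suppose that $G_0,\dots,G_{j-1}$ are known.

For $i\le j$, put
$$V_i(c)=\max_{0\le t\le c}\{r_it+G_{i-1}(c-t)\}.$$
Let $n^{[i]}=(0,\dots,0,n_i,\dots,n_M)$ be the *$i$th tail* of $n$, with $n^{[M+1]}=0$. Given a capacity $c$ and a target $\gamma\in\mathbb R$, we say that $n$ passes *test $i$* if
$$r\cdot n^{[i]}+V_i\bigl(c-|n^{[i]}|\bigr)\ge\gamma.\tag{3}$$

Let $\Lambda_j(c,\gamma)$ consist of the states in $X_j(c)$ that pass tests $1,\dots,j$, and let $\Lambda_0(c,\gamma)=\{0\}$. Since $V_i(c+1)\ge V_i(c)+r_i$, deleting a call cannot decrease the left side of (3). Each test therefore defines a down-set.

Define $h_j(c)$ as the largest number such that
$$\Lambda_j(c,\gamma)\ne\emptyset\ \text{ and }\ R(\Lambda_j(c,\gamma))\ge\gamma\qquad\text{for all }\gamma\le h_j(c).\tag{4}$$
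This number exists. The two requirements hold for very negative $\gamma$ and fail for $\gamma>g_j(c)$, and $\Lambda_j(c,\gamma)$ is unchanged by a sufficiently small decrease in $\gamma$. In particular, $h_j\le g_j$. Note that (4) also holds for $j=0$.

If $j<M$, put $u(c)=h_j(c)-r_{j+1}c$, choose a maximizer $c^*$ of $u$, and set
$$G_j(c)=r_{j+1}c+\min\{u(c'):c'\text{ lies between }c\text{ and }c^*\text{, inclusive}\}.$$
Then $G_j\le h_j$, and $G_j(c)-r_{j+1}c$ is single-peaked. Moreover, $G_j=h_j$ exactly when $u$ is single-peaked. We record the accumulated correction as
$$\eta_0=0,\qquad\eta_j=\eta_{j-1}+\max_c\bigl(h_j(c)-G_j(c)\bigr).$$

Finally, let $\Lambda(\gamma;T)$ consist of the states in $X(N)$ that satisfy $n_M\le T$ and pass tests $1,\dots,M-1$ with $c=N$. The output $\widehat\Lambda$ is a nonempty set of this form with the greatest revenue.

### 4.2 Performance of the recursion

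**Theorem 3.** *For any number of providers, any loads and any distinct positive weights, the following hold.*

1. *The output satisfies $g(N)-\eta_{M-2}\le R(\widehat\Lambda)\le g(N)$.*
2. *We always have $\eta_1=0$. Condition (U) holds if and only if $\eta_{M-1}=0$. In that case $h_j=g_j$ for all $j$, and $\widehat\Lambda$ is optimal.*
3. *For integer weights, the recursion and its output can be computed with a number of arithmetic operations polynomial in $M$, $N$ and $r_1$.*

The main step compares the sets $\Lambda$ with a true optimal set.

**Lemma 3.** *Suppose that $G_i\ge g_i-\eta_i$ for all $i<j$. Then $h_j\ge g_j-\eta_{j-1}$. If $j=M$, there is also an integer $T$ such that, for $\gamma=g(N)-\eta_{M-2}$, the set $\Lambda(\gamma;T)$ is nonempty and has revenue at least $\gamma$.*

*Proof of Theorem 3.* We have $G_0=g_0$. By the definition of $\eta_j$, the inequality $h_j\ge g_j-\eta_{j-1}$ implies $G_j\ge g_j-\eta_j$. Lemma 3 thus applies inductively, and gives
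$$g_j-\eta_{j-1}\le h_j\le g_j\qquad(1\le j\le M).\tag{5}$$
Its last assertion gives Statement 1.

If $\eta_{j-1}=0$, then $h_j=g_j$ by (5). In that case, $\eta_j=0$ exactly when $g_j(c)-r_{j+1}c$ is single-peaked. Together with the concavity of $g_1$, this proves Statement 2.

For integer weights, the pair $(|n^{[i]}|,r\cdot n^{[i]})$ takes at most $Q=(N+1)(Nr_1+1)$ values. For fixed $j$ and $c$, the set $\Lambda_j(c,\gamma)$ can therefore change only at the at most $MQ$ values of $\gamma$ given by the left sides of (3).

For each resulting set, process $i=j,j-1,\dots,1$. For every value of the pair, store the total weight $w$ of the tails that have passed all tests so far. Appending $t$ calls of $P_i$ multiplies this weight by $a_i^t/t!$ and adds $(t,r_it)$ to the pair. This computes the revenue of the set in $O(MNQ)$ operations. Scanning the intervals between the breakpoints then gives $h_j(c)$. The same calculation, repeated for $T=0,\dots,N$, gives $\widehat\Lambda$. ∎

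*Proof of Theorem 2.* Under (U), we have $G_j=g_j$ for $j<M$, and $h_M=g$. By (4), the set $\Lambda=\Lambda_M(N,g(N))$ is optimal. Theorem 1 gives $\Lambda\subseteq L$.

For the reverse inclusion, split any down-set in $X(c)$ according to the $i$th tail $v$. The part with tail $v$ has revenue at most
$$r\cdot v+g_{i-1}(c-|v|)\le r_i|v|+g_{i-1}(c-|v|)\le V_i(c).$$
Hence $g(c)\le V_i(c)$ for all $i$ and $c$. If $n\in L$, taking $m=n^{[i]}$ in Definition 2 now shows that $n$ passes test $i$. Thus $L=\Lambda$ is optimal, and by Theorem 1 it contains every optimal set. ∎

We now prove Lemma 3. Its first step is a removal argument of the kind used in [6, 8], made effective by (2).

*Proof of Lemma 3.* Fix $c$, an optimal set $\Omega$ for $(j,c)$, and a target $\gamma\le g_j(c)-\eta_{j-1}$. Write $\Lambda=\Lambda_j(c,\gamma)$. We must show that $\Lambda$ is nonempty and that $R(\Lambda)\ge\gamma$. Theorem 1 applies to this subsystem, so $\Omega$ satisfies (2).

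For $i\le j$, let $q\in\Omega$ contain only calls of $P_{i+1},\dots,P_j$. Define
$$t_i(q)=\max\{t:q+te_i\in\Omega\},\qquad D_{i,q}(t)=r\cdot q+r_it+G_{i-1}(c-|q|-t).$$
The sequence $D_{i,q}$ is single-peaked on $\{0,\dots,c-|q|\}$, because $G_{i-1}(s)-r_is$ is single-peaked in $s$. A state $n$ with $n^{[i+1]}=q$ passes test $i$ exactly when $D_{i,q}(t)\ge\gamma$ for some $t\ge n_i$.

**Step 1: the last permitted value meets the target.** Put $v=q+t_i(q)e_i$. No state $v+e_l$ with $l\ge i$ belongs to $\Omega$, since (2) would then give $v+e_i\in\Omega$. Removing from $\Omega$ all states with $i$th tail $v$ therefore leaves a down-set, possibly empty.

By optimality, the removed set has revenue at least $g_j(c)$. Its states are $v+z$, where $z$ ranges over a nonempty down-set in $X_{i-1}(c-|v|)$, and $w(v+z)=w(v)w(z)$. Hence
$$r\cdot v+g_{i-1}(c-|v|)\ge g_j(c).\tag{6}$$
It follows that
$$D_{i,q}(t_i(q))\ge g_j(c)-\eta_{i-1}\ge\gamma.\tag{7}$$

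**Step 2: $\Omega\subseteq\Lambda$.** Let $n\in\Omega$ and $q=n^{[i+1]}$. Then $q\in\Omega$ and $n_i\le t_i(q)$. By (7), $n$ passes test $i$.

**Step 3: the remaining states form blocks with revenue at least $\gamma$.** Let $n\in\Lambda\setminus\Omega$, and let $i$ be the largest index for which $v:=n^{[i]}\notin\Omega$. Then $q=n^{[i+1]}\in\Omega$ and $n_i>t_i(q)$.

Since $n$ passes test $i$, there is a $t\ge n_i$ with $D_{i,q}(t)\ge\gamma$. By (7) and single-peakedness, $D_{i,q}(n_i)\ge\gamma$. That is,
$$\gamma-r\cdot v\le G_{i-1}(c-|v|)\le h_{i-1}(c-|v|).\tag{8}$$

Tests $i,\dots,j$ depend only on $v$. The states of $\Lambda$ with $i$th tail $v$ thus form the block
$$v+\Lambda_{i-1}\bigl(c-|v|,\ \gamma-r\cdot v\bigr).\tag{9}$$
By (8), (4) and the factorization of $w$, this block has revenue at least $\gamma$. All its states lie outside $\Omega$ and give rise to the same $i$ and $v$. The blocks (9) therefore partition $\Lambda\setminus\Omega$. Since also $R(\Omega)\ge\gamma$, we conclude that $R(\Lambda)\ge\gamma$.

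For the last assertion, take $j=M$, $c=N$, $T=t_M(0)$ and $\gamma=g(N)-\eta_{M-2}$. Inequality (7) remains valid for $i\le M-1$, so $\Omega\subseteq\Lambda(\gamma;T)$. Every state of $\Lambda(\gamma;T)$ has its $M$th tail in $\Omega$. Step 3 thus uses only $i\le M-1$, and applies unchanged. ∎

For three providers, no condition is needed.

**Corollary 2.** *For $M=3$ and any loads, there is an integer $T$ such that*
$$\{n\in X(N):\ n_3\le T,\quad r_2n_2+r_3n_3+V_2(N-n_2-n_3)\ge g(N)\}$$
*is optimal, where $V_2(c)=\max_{0\le t\le c}\{r_2t+r_1a_1(1-E(c-t,a_1))\}$.*

*Proof.* Apply the last assertion of Lemma 3, with $\eta_1=0$ and $G_1=g_1$. Test 2 implies test 1, because $V_2(c)\le r_1c$. ∎

## 5 Bargaining and Examples

### 5.1 The Nash bargaining solution

In the bounded overflow model of [1], $P_i$ accepts up to $k_i\in[0,N_i]$ overflow calls from the other provider. A fractional $k_i$ is implemented by randomizing the last admission. A Nash bargaining solution maximizes $\prod_i\bigl(E(N_i,a_i)-B_i\bigr)^+$.

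The set of utilities in that model need not be convex. The larger set $\mathcal Y$ is convex, and for two providers its Nash solution can be implemented by bounded overflow.

**Corollary 3.** *For two providers, the bounded overflow model has a unique Nash bargaining solution. This solution maximizes the Nash product over all reversible rules.*

The proof is in Appendix A.

### 5.2 Numerical examples

**A weighted cap.** Take $N=3$, $a=(1,1,1)$ and $r=(17,8,6)$. The recursion gives the following values.

| $c$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $g_1(c)$ | 0 | 17/2 | 68/5 | 255/16 |
| $g_2(c)$ | 0 | 17/2 | 15 | 375/19 |
| $g_3(c)$ | 0 | 17/2 | 15 | 1503/74 |

The rows are concave, so (U) holds. The opportunity costs are approximately 5.31, 11.81 and 20.31. Only the states $(0,0,3)$ and $(0,1,2)$ fail the test. Thus $L$ is the rule $n_2+2n_3\le4$ of the introduction, with blocking probabilities $(23/74,\,13/37,\,16/37)$.

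This optimal set is unique. Any other would be obtained by deleting blocks (9) with revenue exactly $1503/74$. But each possible block has revenue equal to 21, to $41/2$, or to an integer plus a value of $g_1$.

Now consider any system of caps on the total calls of groups of providers. If it permits $(0,3,0)$ and $(0,0,2)$, it also permits $(0,1,2)$, so it differs from $L$. By uniqueness, no mixture of such systems attains these blocking probabilities.

**Condition (U) cannot be dropped from Theorem 2.** Take $N=3$, $a=(\delta,10,3)$ and $r=(120/\delta,110,106)$. As $\delta\downarrow0$, the problem with $c$ servers converges to a problem in $(n_2,n_3)$ with state revenue
$$110n_2+106n_3+120\cdot\mathbf 1\{n_2+n_3<c\}.$$
In this limit, $g_2(1)=120$, $g_2(2)=220$ and $g_2(3)=\gamma_0:=223260/683\approx326.88$. The sequence $g_2(c)-106c$ is approximately $0,14,8,8.88$, which is not single-peaked.

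For $c=3$, consider a down-set that admits $P_3$, and sum $w$ times the excess of revenue over $\gamma_0$.

- The slices $n_3=0$ and $n_3=3$ contribute at most zero.
- The slice $n_3=1$ is nonempty, and contributes at most $33(326-\gamma_0)<-29$.
- The slice $n_3=2$ contributes at most $4.5(332-\gamma_0)<24$.

The total is negative, so no optimal set admits $P_3$, and $g(3)=\gamma_0$. With two servers, however, the set $\{n_2+n_3\le1\}$ has revenue $3098/14$. Hence $g(3)-g(2)<106$, and $e_3\in L$. There are finitely many down-sets, so these strict comparisons persist for small $\delta>0$. For such $\delta$, the rule $L$ is not optimal. The cap $T=0$ in Corollary 2 repairs it.

## 6 Discussion

**Loss network analogs.** With integer caps, the bounded overflow model is a loss network with three links [1]. Under the hypotheses of Corollary 1, the optimal rule for many providers is also a loss network. It has the physical link and $N$ virtual links, and a call of $P_i$ uses $(p_k-r_i)^+$ units of virtual link $k$. Each call is thus charged the amount by which its weight falls short of a marginal value of capacity.

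**Limitations and future work.** All optimality statements here concern reversible rules. Policies that exploit the holding time distributions can do better. For four or more providers, we prove exact optimality of $\widehat\Lambda$ when $\eta_{M-2}=0$, and otherwise only the computed bound of Theorem 3. We have no useful a priori estimate of that bound. In particular, we do not know whether it is always $o(\sqrt N)$ under the square root scaling of [1], with the providers and weights fixed. It also remains open whether some reversible rule is always stable against every coalition that could leave and adopt a reversible rule of its own.

## Appendix A: Proof of Corollary 3

We use three facts about the bounded overflow model, from Lemma 3 and Theorems 1 and 2 of [1].

- Some configuration strictly benefits both providers.
- $B_i$ is strictly increasing in $k_i$, and strictly decreasing in the other parameter.
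- Every mutually beneficial configuration that is Pareto efficient within the model has $k_1=N_1$ or $k_2=N_2$.

By the first fact, the Nash product has a positive maximum on the convex set $\mathcal Y$. Its logarithm is strictly concave, so the maximizer $y^*$ is unique. This vector is efficient, and therefore maximizes $r\cdot y$ for some positive $r$. We may assume $r_1\ge r_2$.

For real $\tau\in[0,N]$, define the fractional cap
$$\Phi_\tau(n)=\min\{1,(\tau+1-n_2)^+\},\qquad n\in X(N).$$
We claim that some $\Phi_\tau$ attains $y^*$.

**Case 1: $r_1=r_2$.** For any rule, let $W_k=\sum_{|n|=k}\Phi(n)w(n)$. Then
$$(k+1)W_{k+1}=\sum_ia_i\sum_{|n|=k}\Phi(n+e_i)w(n)\le(a_1+a_2)W_k.$$
Equality holds for all $k<N$ only under complete pooling. Under any other rule, the law of $|n|$ has a nonincreasing, nonconstant likelihood ratio with respect to its law under complete pooling, and hence a smaller mean. Thus $\Phi_N$ attains $y^*$.

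**Case 2: $r_1>r_2$.** The optimal face of $\mathcal Y$ is a segment or a point. Each endpoint is the unique maximizer for some nearby weights. For $M=2$, the sets $\Lambda(\gamma;T)$ are caps on $n_2$. By Theorem 3, the endpoints are therefore attained by integer caps $T\le T'$.

The slice $n_2=t$ has revenue $D(t)=r_2t+g_1(N-t)$, which is concave in $t$. By (6), both $D(T)$ and $D(T')$ are at least $g(N)$. So $D(t)\ge g(N)$ for $T<t\le T'$. Since both caps are optimal, equality holds for each such $t$. Every $\Phi_\tau$ with $T\le\tau\le T'$ is thus optimal. By continuity, these rules cover the face, which proves the claim.

If $\tau\le N_2$, then, given $n_1$, the law of $n_2$ has a nonincreasing likelihood ratio with respect to its standalone law. Provider $P_2$ would then gain nothing. Hence $\tau>N_2$, and $\Phi_\tau$ is the bounded overflow configuration $(k_1,k_2)=(\tau-N_2,N_2)$.

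Every Nash solution of the bounded overflow model consequently attains $y^*$. By the third fact, it lies on the path from $(0,N_2)$ through $(N_1,N_2)$ to $(N_1,0)$. By the second fact, $B_1$ is strictly increasing along this path, so the configuration is unique. ∎
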